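\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}

\newcommand\E{\mathbb{E}}
\newcommand\cS{\mathcal{S}}
\newcommand\cV{\mathcal{V}}
\newcommand\one{\mathbf{1}}
\newcommand\pen{\operatorname{pen}}
\newcommand\cost{\operatorname{cost}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Linear Model Trees without a Depth Limit:\\
Consistency and Rates for PILOT}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
PILOT is a greedy linear model tree that selects a model in each node by the
BIC and is never pruned. Its consistency theorem for additive models requires
$2^Kp\log(np)=o(n)$, where $K$ is the maximal depth and $p$ the number of
predictors. Overfitting is thus excluded by the depth limit. We prove that the
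BIC can do this by itself. If the noise variance exceeds half its sub-Gaussian
variance proxy, as it does for Gaussian noise, PILOT is consistent with no depth
limit under any distribution of the predictors. For fixed $p$ it satisfies an
oracle inequality over all of its prunings. With a depth limit and Gaussian
noise, $p$ may grow like $n^a$ for any $a<3/2$. With an extended BIC,
$\log p=o(n)$ suffices and no limit is needed. For independent predictors the
untuned tree converges at a polynomial rate on all additive functions of bounded
variation. If the components are analytic and $s$ of them are nonlinear, the rate
is $(\log n/n)^{4/(4+s)}$.
\end{abstract}

\noindent{\it Keywords:} BIC, Consistency, Oracle inequality, Piecewise linear
model, Regression trees.

\section{Introduction}

A greedy regression tree must decide when to stop. The linear model tree PILOT of
\citet{pilot} makes this decision locally. In each node it compares five
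univariate models by the BIC, and it stops when the constant model wins. The main
theorem of that paper (its Theorem~2) concerns additive regression functions of
bounded variation and bounded responses. It asserts consistency when the maximal
depth $K$ and the dimension $p$ satisfy
\begin{equation}\label{eq:old}
K\to\infty\qquad\text{and}\qquad 2^Kp\log(np)/n\to0 .
\end{equation}
The theory for forests of PILOT trees has the same restriction \citep{raffle}.
Under \eqref{eq:old} no tree of depth $K$ can overfit, so these results do not
show that the BIC regularizes. They also exclude $p\ge n$.

For CART on additive models, consistency goes back to \citet{scornet}.
\citet{kt} obtained the rate $1/\log n$ in high dimensions by limiting the depth.
Polynomial rates are known under a sufficient impurity decrease condition, again
with a tuned depth \citep{chi,mw}. In the other direction, \citet{tan} showed that
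honest trees with constant leaves cannot beat $n^{-2/(2+s)}$ on smooth additive
models with $s$ components whose derivatives stay away from zero.

Data-driven choices of the tree size have been studied for trees with constant
leaves. \citet{gey} gave oracle inequalities for pruning, and \citet{mr} for a
stopping rule that monitors the global residual norm. Closest to our question,
\citet{xu} derived adaptive pointwise rates for CART stopped by a threshold on the
impurity decrease. They assume sufficient impurity decrease, and their threshold
is a sufficiently large multiple of $\log n/n$. \citet{sha} analyzed greedy density
trees stopped by a Bayes factor, under a similar condition and with a fixed number
of candidate cuts per predictor. For PILOT the constant in the threshold is
prescribed, and the threshold falls with the size and the residual variance of the
node. Splits on noise can therefore occur, and they can lower the threshold for
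later splits.

We show that this feedback does no harm. Our results are:
\begin{itemize}
\item \textbf{No depth limit}: Under a condition on the noise, PILOT with its
default penalty is consistent for every sequence $K\to\infty$, including
$K=\infty$. The predictors may have any distribution.
\item \textbf{More predictors than cases}: With a depth limit and Gaussian noise
the default penalty allows $p=n^a$ for any $a<3/2$. An extended penalty allows
$\log p=o(n)$ without a depth limit.
\item \textbf{No need to prune}: In fixed dimension, the risk of the full tree is
at most a constant times the penalized error of its best pruning.
\item \textbf{Polynomial rates}: For independent predictors the full tree converges
polynomially on the whole class of the original theorem. On smooth models it beats
the lower bound for constant leaves, and on linear models its rate is $\log n/n$.
\end{itemize}
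Section~\ref{sec:method} specifies the estimator, Section~\ref{sec:theory} states
the results, and Section~\ref{sec:concl} lists what remains open. All proofs are in
the Appendix.

\section{Methodology}\label{sec:method}

We observe $n\ge2$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where $X\sim P$ on
$[0,1]^p$ and $Y=f(X)+\epsilon$. The $L^2(P)$ norm is $\|\cdot\|$, and
$\|g\|_n^2=n^{-1}\sum_ig(X_i)^2$.

\subsection{Main structure of the algorithm}

A \emph{state} $(T,\ell)$ consists of a node $T$, which is a box containing $t$
cases, and the current affine fit $\ell$ on it. The root state is $([0,1]^p,0)$. A
\emph{step} fits one of five models in a single predictor to the residuals
$r=Y-\ell$ by least squares, and adds the result to $\ell$.
\begin{itemize}
\item \textsc{con} fits a constant, and the resulting state is final.
\item \textsc{lin} fits a line. The node and its depth do not change.
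\item \textsc{pcon}, \textsc{blin} and \textsc{plin} split the node at an observed
value of the predictor. They fit two constants, a continuous broken line, and two
separate lines respectively. Each child must have at least $n_{\rm leaf}$ cases.
\end{itemize}
A state is also final if $t<n_{\rm fit}$ or if its node has depth
$K\in\mathbb N\cup\{\infty\}$. The positive integers $n_{\rm leaf}$ and
$n_{\rm fit}$ are fixed, for instance at their defaults 5 and 10. To ensure
termination, a node is closed after $n$ \textsc{lin} steps. We omit the safeguard
that disables linear fits on predictors with fewer than five distinct values. For
continuous predictors and the default parameters it never applies.

A \emph{pruning} $\cS$ is obtained by declaring some states final and deleting
everything that follows them. Its final states are its \emph{leaves}, their number
is $N(\cS)$, and their affine fits form a function $\hat f_\cS$ on $[0,1]^p$.

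\subsection{Model selection rule}

The model, the predictor and the split point minimize
\begin{equation}\label{eq:bic}
t\log(\mathrm{RSS}/t)+v\,\lambda(t),
\end{equation}
where $v=1,2,5,5,7$ for the five models in the order above. Ties are broken by a
fixed rule that favors small $v$. PILOT uses the \emph{default penalty}
$\lambda(t)=\log t$. In the spirit of \citet{chen}, we also consider the
\emph{extended penalty} $\lambda(t)=\gamma\log(pt)$ with a constant $\gamma$.

\subsection{Truncation of predictions}

The estimator $\hat f$ is the fit of the full tree truncated to $[-M,M]$, where $M$
is a constant with $|f(X)|\le M$ almost surely. For responses in $[-B,B]$,
\citet{pilot} take $M=3B$. They also clip the predictor of a new case to its
training range in each node. Our results hold with or without that second device.

We truncate only the final prediction. The fit is then affine on each node during
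training, which is also what the proof in \citet{pilot} uses. Their pseudocode
instead truncates after every step and computes the residuals from the truncated
values. The distinction matters, because that variant can fail even under
\eqref{eq:old}.

\begin{proposition}\label{prop:counter}
There is a sequence of distributions with $p=5$ and $Y=f(X)\in\{0,1\}$, where $f$
is a difference of two univariate step functions, such that the variant that feeds
truncated values back into the residuals has risk bounded away from zero for every
choice of $K\ge1$.
\end{proposition}

\section{Theoretical results}\label{sec:theory}

\subsection{Universal consistency}

The distribution of the data and the numbers $p$ and $K$ may depend on $n$. The
constants $M,\tau,\rho,A$ may not.
\begin{itemize}
\item \textbf{Condition 1:} For some $\tau>0$ and $\rho\in[0,1]$, almost surely
$\E[e^{u\epsilon}\mid X]\le e^{u^2\tau^2/2}$ for all real $u$, and
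$\E[\epsilon^2\mid X]\ge\sigma^2:=\rho\tau^2$.
\item \textbf{Condition 2:} $f(x)=\sum_{j=1}^pf_j(x_j)$ with
$\sum_j\|f_j\|_{TV}\le A$.
\end{itemize}
Every bounded response satisfies Condition~1 with $\rho=0$. Homoscedastic Gaussian,
uniform and symmetric two-point errors have $\rho=1$. Heteroscedastic Gaussian
errors have $\rho>1/2$ if the largest variance is less than twice the smallest.

\begin{theorem}\label{thm:main}
Assume Conditions 1 and 2. Let $K\to\infty$, where $K=\infty$ is allowed, and put
$m=n/2^K$. Then $\E\|\hat f-f\|^2\to0$ in each of the following cases.
\begin{itemize}
\item[(i)] The penalty is the default one, $m\to\infty$, and $p\log m=o(m)$.
\item[(ii)] The penalty is the default one, $\rho>0$, $m\to\infty$, and $p\le m^a$
for a fixed $a<1+\rho/2$.
\item[(iii)] The penalty is the default one, $\rho>1/2$, and
$p=O((\log n)^{c_\rho})$, where $c_\rho>0$ depends only on $\rho$.
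\item[(iv)] The penalty is the extended one, $\rho>0$, $\gamma>2/\rho$, and
$\log p=o(n)$.
\end{itemize}
\end{theorem}

Case (i) contains all the situations allowed by \eqref{eq:old}. For Gaussian noise
and slowly growing $K$, case (ii) allows $p=n^a$ for every $a<3/2$. Cases (iii) and
(iv) put no upper bound on the depth, although the minimal leaf size stays fixed.
The range of $p$ in (iv) cannot be enlarged for any estimator. This follows from
Fano's inequality applied to the $p$ functions $cx_j$, with small $c$, uniform
predictors and Gaussian noise.

The proof compares two quantities. Every accepted \textsc{lin} step lowers the RSS
by at least about $\sigma^2\log t$, and every accepted split by about
$4\sigma^2\log t$. On the other hand, the total reduction that noise can supply is
about $2\tau^2$ times the description length of the tree. A split is described by
$\log(pt)$ nats, so for fixed $p$ noise cannot pay for the splits when
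$4\sigma^2>2\tau^2$. A set of $q$ predictors is described by about $q\log(p/q)$
nats. Overfitting by \textsc{lin} steps would need $q=t^{1-o(1)}$, and this leads to
the exponent $1+\rho/2$. Proposition~\ref{prop:master} makes the comparison precise,
and shows that few cases reach a node whose residual variance is too small. It then
suffices to find one good pruning, which is done in Lemma~\ref{lem:good}.

\begin{remark}\label{rem:rate}
For fixed $p$ and $K=\infty$, the proof gives the rate $(\log n)^{-1/5}$ uniformly
in $P$. This is slower than the rate $1/\log n$ stated by \citet{pilot} for a tuned
depth, and we do not claim to improve that distribution-free rate. Its derivation
bounds the variation of the affine fit over a whole node by $6B$. Truncation does
not guarantee this bound, so we do not use it.
\end{remark}

\begin{remark}\label{rem:closure}
If $p$, $P$ and $f$ are fixed, Condition 2 can be weakened to the requirement that
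$f$ lies in the $L^2(P)$ closure of the additive functions of bounded variation.
\end{remark}

\subsection{Stopping versus pruning}

The next result needs neither additivity nor any assumption on $P$.

\begin{theorem}\label{thm:oracle}
Assume Condition 1. Use the default penalty with $\rho>1/2$, or the extended penalty
with $\gamma\rho>2$. Then for every $K\le\infty$,
\begin{equation}\label{eq:oracle}
\E\|\hat f-f\|^2\le C\,\E\min_{\cS}\Big\{\|\hat f_\cS-f\|_n^2
+\frac{N(\cS)\log n}{n}\Big\}.
\end{equation}
The minimum is over all prunings, and $C$ depends only on $p$, $M$, $\tau$, $\rho$
and $\gamma$.
\end{theorem}

The minimizer in \eqref{eq:oracle} is chosen with knowledge of $f$. Bounds of this
form are usually the reason to prune \citep{gey}, and here the unpruned tree
satisfies one. In particular, any bound on the in-sample error at a tuned depth $k$
passes to the unlimited tree, up to a constant factor and a term $2^k\log n/n$.

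\subsection{Convergence rates}

We now fix $p$, $P$ and $f$, and let $s$ be the number of components $f_j$ that are
not affine.
\begin{itemize}
\item \textbf{Condition 3:} The predictors are independent, with densities on
$[0,1]$ bounded away from zero and infinity.
\item \textbf{Condition 4:} Each $f_j$ is twice continuously differentiable, and
there is a constant $C_f$ such that for all intervals $I\subset[0,1]$ and all
affine $\psi$,
\[
|I|^2\sup_I|f_j''|\le C_f\Big(\frac1{|I|}\int_I(f_j-\psi)^2\Big)^{1/2}.
\]
\end{itemize}
Condition 4 is a second-order analog of the reverse Poincar\'e inequality of
\citet{mw}. It holds for every component that is analytic on $[0,1]$, and for every
$C^2$ component whose second derivative has no zero (Appendix~\ref{app:cond4}).

\begin{theorem}\label{thm:rates}
Assume Conditions 1--3, let the penalty be as in Theorem~\ref{thm:oracle}, and let
$K=\infty$.
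\begin{itemize}
\item[(a)] We have $\E\|\hat f-f\|^2=O\big((\log n/n)^{1/(3s+2)}\big)$.
\item[(b)] If Condition 4 also holds, then
$\E\|\hat f-f\|^2=O\big((\log n/n)^{4/(4+s)}\big)$.
\end{itemize}
\end{theorem}

The default algorithm knows neither $s$, nor the smoothness, nor the noise level.
Part (a) allows jumps and arbitrary oscillation within Condition~2. For $s\ge1$, the
exponent in part (b) exceeds the exponent $2/(2+s)$ in the lower bound of
\citet{tan}, and linear components do not count toward $s$. For $s=0$ the rate is
$\log n/n$. The rate of \citet{pilot} for linear models is $\log n/n^\alpha$ with
$\alpha<1$. It allows some dependence between the predictors, but needs three
additional stopping rules.

\section{Conclusion}\label{sec:concl}

The model selection rule of PILOT is enough to regularize the tree. For noise such
as the Gaussian it replaces both the depth limit and pruning, and with a depth limit
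it tolerates more predictors than cases. We do not know whether the constants $1/2$
and $1+\rho/2$ in Theorem~\ref{thm:main} are sharp. The exponents in
Remark~\ref{rem:rate} and Theorem~\ref{thm:rates}(a) have not been optimized, and our
polynomial rates require independent predictors.

\clearpage
\appendix
\begin{center}{\bf APPENDIX}\end{center}

\section{Preliminary results}

\subsection{Notation}

For a region $W$, let $\#W$ be its number of cases,
$\langle u,w\rangle_W=\sum_{X_i\in W}u_iw_i$ and $|u|_W^2=\langle u,u\rangle_W$. These
sums are not normalized. We drop the subscript when $W=[0,1]^p$. Positive constants
$c,C$ may change from line to line. In Appendices A and B they do not depend on $n$,
$p$, $K$ or $P$.

For a node $T$ of a pruning, let $J_T$ be the set of predictors used by its
\textsc{lin} steps. A \emph{marked pruning} is a pruning in which some leaves are
marked; on those leaves we will use only the trivial error bound. If $U$ is the
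union of the unmarked leaves, we put
\[
\pen(\cS)=\sum_T\big(|J_T|+4\cdot\one\{T\text{ is split}\}\big)\lambda(t),\qquad
\cost(\cS)=|\hat f_\cS-f|_U^2+\#U^c+\pen(\cS).
\]
Stopping at the root and marking it costs $n$. We do this on exceptional events, so
an event of probability $O(1/n)$ adds only $O(1)$ to the expected cost.

A \emph{skeleton} is a binary tree of axis-parallel splits of the cases into nonempty
parts, together with a set $J_T$ of predictors for each node. Given the design, the
family of skeletons is not random. The \emph{generators} attached to $T$ are $\one_T$
and the functions $x_j\one_T$, where $j\in J_T$ or $j$ is the predictor on which the
parent of $T$ is split. Let $\cV$ be the span of all generators and $\Pi$ the
orthogonal projection onto it. The fit of a pruning lies in the space $\cV$ of its
skeleton. Put
\[
d=\sum_T(|J_T|+2)\ge\dim\cV,\qquad H=\sum_T(|J_T|+1)\log(2pt).
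\]
If the choices at every node are given weights that sum to at most one, then the
products of these weights sum to at most one over all skeletons. A node can be left
unsplit or be split in at most $pt$ ways in total, and $\sum_J(2p)^{-|J|}\le2$. Hence
$\sum e^{-H}\le1$, where the sum is over all skeletons.

For a tree of depth at most $K$ on at most $2n$ points, and $m=n/2^K\ge1$, concavity
of the logarithm on each level gives
\begin{equation}\label{eq:levels}
\sum_T\log(2pt)\le\sum_{l=0}^K2^l\log\big(2p(1+2n2^{-l})\big)\le C2^K\log(2pm).
\end{equation}

We use weighted union bounds as in the theory of model selection \citep{bm}:
\begin{equation}\label{eq:kraft}
\text{if }\ \E e^{\xi_a}\le1\text{ for all }a\ \text{ and }\ \sum_ae^{-L_a}\le1,
\quad\text{then}\quad \E\max_a(\xi_a-L_a)_+\le1 .
\end{equation}
Indeed, the maximum exceeds $z\ge0$ with probability at most $e^{-z}$.

\subsection{The gain of a step}

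Let $h$ be the function added by the step taken at a state with residuals $r$, extended
by zero outside $T$. The step lowers the RSS by its \emph{gain}
$|h|^2=\langle r,h\rangle$. At the final state after a \textsc{con} step we put $h=0$.

\begin{lemma}\label{lem:bic}
Consider a state at which a step is taken, or which follows a \textsc{con} step.
\begin{itemize}
\item[(a)] Every candidate fit $h'$ to $r$ satisfies
$|h'|^2\le|h|^2+6\lambda(t)|r|_T^2/t$.
\item[(b)] Let $\varphi$ depend on one predictor. If it is the indicator of a
half-line, or affine with $|\varphi|_T^2\le t$, then
$|\langle r,\varphi\rangle_T|\le\sqrt t\,|h|+C\sqrt{1+\lambda(t)}\,|r|_T$.
\item[(c)] We have $|h|^2\ge|r|_T^2(1-e^{-\nu\lambda(t)/t})$, with $\nu=1$ for a
\textsc{lin} step and $\nu=4$ for a split.
\end{itemize}
\end{lemma}

\begin{proof}
Let $Q\le|r|_T^2$ be the RSS of the selected model and $Q'$ that of a candidate. By
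\eqref{eq:bic} we have $Q'\ge Qe^{-6\lambda(t)/t}$, so
$|h'|^2-|h|^2=Q-Q'\le6\lambda(t)Q/t$. All models contain the constants, so this also
holds after a \textsc{con} step. This proves (a).

If $\varphi$ belongs to a candidate model, then
$\langle r,\varphi\rangle_T=\langle h',\varphi\rangle_T$ and (b) follows from (a).
Otherwise $\varphi$ is an indicator that differs from the constant 0 or 1 on fewer than
$n_{\rm leaf}$ cases. This adds at most $\sqrt{n_{\rm leaf}}\,|r|_T$.

For (c), comparison with \textsc{con} gives $Q\le|r|_T^2e^{-\nu\lambda(t)/t}$.
\end{proof}

\begin{lemma}\label{lem:extend}
Let the pruning $\cS'$ extend $\cS_0$ by steps inside a union $U$ of leaves of $\cS_0$.
Let $G$ be the total gain of these steps, let $g=\hat f_{\cS_0}-f$, and let $\Pi$ belong
to the skeleton of $\cS'$. Then
\[
G\le(|\Pi\epsilon|+|g|_U)^2\qquad\text{and}\qquad
|\hat f_{\cS'}-f|_U\le2|\Pi\epsilon|+3|g|_U .
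\]
\end{lemma}

\begin{proof}
The function $u=\hat f_{\cS'}-\hat f_{\cS_0}$ lies in $\cV$ and vanishes outside $U$.
Therefore
$0\le G=2\langle\epsilon-g,u\rangle-|u|^2\le2(|\Pi\epsilon|+|g|_U)|u|-|u|^2$, which gives
both claims.
\end{proof}

\subsection{Bounds on the noise}

\begin{lemma}\label{lem:noise}
Condition on the design and let $0<\delta<1$. For a fixed orthogonal projection $\Pi$ of
rank at most $d$, a fixed region $W$, and $u=\delta\sigma^2/(16\tau^4)$,
\[
\E\exp\Big(\frac{(1-\delta)|\Pi\epsilon|^2}{2\tau^2}\Big)\le\delta^{-d/2},\qquad
\E\exp\Big(u\big[(1-\delta/2)\sigma^2\#W-|\epsilon|_W^2\big]\Big)\le1 .
\]
\end{lemma}

\begin{proof}
Let $\xi$ be an independent standard Gaussian vector. The first expectation equals
$\E\exp(\sqrt{1-\delta}\,\langle\Pi\xi,\epsilon\rangle/\tau)$, which is at most
$\E\exp((1-\delta)|\Pi\xi|^2/2)\le\delta^{-d/2}$. Condition~1 also gives
$\E\epsilon_i^4\le16\tau^4$. Hence
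$\E e^{-u\epsilon_i^2}\le1-u\sigma^2+8u^2\tau^4\le e^{-u(1-\delta/2)\sigma^2}$.
\end{proof}

\subsection{From the training cases to new cases}

Let $X_1',\dots,X_n'$ be an independent sample from $P$. Write $\tilde t$ for the number
of points of both samples in $T$, and $\tilde H=\sum_T(|J_T|+1)\log(2p\tilde t)$.

\begin{lemma}\label{lem:test}
Let $\cS'$ be a data-dependent marked pruning whose unmarked leaves, with union $U$, are
leaves of the full tree. Then, with an absolute constant $C$,
\begin{align}
n\,\E\|\hat f-f\|^2&\le3\,\E|\hat f_{\cS'}-f|_U^2+CM^2\,\E[\#U^c+\tilde H],\label{eq:test}\\
\E\sum_{\rm leaves}(\tilde t-4t)_+&\le C\,\E\tilde H.\label{eq:ghost}
\end{align}
\end{lemma}

\begin{proof}
Condition on the unordered pairs $\{X_i,X_i'\}$. For $a,b\in[0,1]$,
\[
\tfrac12\big(e^{(a-3b)/2}+e^{(b-3a)/2}\big)=e^{-(a+b)/2}\cosh(a-b)\le1 .
\]
So for a fixed $[0,1]$-valued function $\phi$ on the $2n$ points, the variable
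$\xi_\phi=\frac12\sum_i(\phi(X_i')-3\phi(X_i))$ has $\E e^{\xi_\phi}\le1$. Suppose that at
most $e^{C\tilde H}$ such functions are associated with each skeleton on the $2n$ points.
Since $\sum e^{-\tilde H}\le1$, \eqref{eq:kraft} gives
\begin{equation}\label{eq:swap}
\E\sum_i\phi(X_i')\le3\,\E\sum_i\phi(X_i)+C\,\E\tilde H
\end{equation}
for any random choice of a skeleton and an associated $\phi$. Indicators of unions of
leaves qualify. The union of the leaves with $\tilde t>4t$ gives \eqref{eq:ghost}.

For \eqref{eq:test}, take $w\in\cV$ and truncate it to $[-M,M]$. In each leaf, round it
down to the grid $-M+2Mi/\tilde t$, $0\le i\le\tilde t$, and call the result $\bar w$. We
count the possible $\bar w$. Each is determined by the truth values of $w(x)\ge y$, where
$x$ is one of the $2n$ points and $y>-M$ is a grid value of its leaf. By the lemma of
\citet{pajor}, a family of sets has at most as many members as there are sets that it
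shatters.

If the pairs $(x_i,y_i)$ are shattered, the evaluations at the $x_i$ are linearly
independent on $\cV$. To see this, suppose $\sum c_iw(x_i)=0$ on $\cV$ with $c\ne0$. After
a change of sign, either $\sum c_iy_i>0$, or $\sum c_iy_i=0$ and some $c_i<0$. In both
cases no $w$ has $w(x_i)\ge y_i$ exactly when $c_i>0$, a contradiction. A nonzero minor
therefore matches the pairs of a shattered set to distinct generators that do not vanish
at their points. A generator attached to $T$ can be matched to at most $\tilde t^2$ pairs.
So the number of functions $\bar w$ is at most
$\prod_T(1+\tilde t^2)^{|J_T|+2}\le e^{C\tilde H}$.

Now also choose a set of marked leaves, and for each generator $x_j\one_T$ an interval
whose ends are values of $x_j$ at points in $T$. This multiplies the count by at most
$e^{C\tilde H}$. Put $\phi=1$ on marked leaves, and at points of a node that fall outside
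one of its intervals. Elsewhere put $\phi=(\bar w-f)^2/(4M^2)$.

Apply \eqref{eq:swap} with $w=\hat f_{\cS'}$, the marks of $\cS'$, and the training ranges
as intervals. No training case falls outside an interval, and clipping of predictors does
not affect a new point that lies inside all of its intervals. Rounding changes the sum of
$\phi$ over a leaf by at most 2. Finally, $(\hat f-f)^2\le4M^2$ and truncation does not
increase the error. This proves \eqref{eq:test}.
\end{proof}

\section{Proof of the consistency and the oracle inequality}

\subsection{The effect of the stopping rule}

\begin{proposition}\label{prop:master}
Assume Condition 1 and let $0<\beta<\rho/2$. There is $\delta_0>0$, depending only on
$\beta$ and $\rho$, with the following property. Let $t_0\ge1/\delta_0$ satisfy
$\log t_0\le\lambda(t_0)\le\delta_0t_0$ and $\log p\le C_0\lambda(t_0)$. Let the number
$\omega$ be an upper bound, over all trees of depth at most $K$ on $n$ cases, for
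\[
\sum_{T:\,t\ge t_0}\Big[\big(pe^{-\beta\lambda(t)}-1\big)_+
+\big(\log(pt)-4\beta\lambda(t)\big)_+\Big].
\]
For any data-dependent marked pruning $\cS$, put $\Gamma=\E\cost(\cS)+\omega+\log(np)$. Then
\begin{equation}\label{eq:master}
n\,\E\|\hat f-f\|^2\le C\Gamma+Ct_0\min\{2^K,\,1+\Gamma/\lambda(t_0)\},
\end{equation}
where $C$ depends only on $M,\tau,\rho,\beta$ and $C_0$.
\end{proposition}

\begin{proof}
Fix $\delta\in(0,1)$ with
\begin{equation}\label{eq:delta}
2(1+\delta)(\beta+\delta)<(1-\delta)^3\rho .
\end{equation}
We take $\delta_0\le\delta/3$, and decrease it twice below. Since $\lambda(t)/t$ decreases
for $t\ge3$, we have $\lambda(t)/t\le\delta/2$ for all $t\ge t_0$.

\emph{Step 1: a stopped tree.} Follow the full tree from the root. On each branch, stop at
the first state that satisfies one of the following conditions, and mark it.
\begin{itemize}
\item[(S1)] It is a marked leaf of $\cS$.
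\item[(S2)] $t<t_0$.
\item[(S3)] The \textsc{lin} steps made so far in its node have used $t$ distinct predictors.
\item[(S4)] It is, or comes after, an unmarked leaf of $\cS$, and
$|r|_T^2<(1-\delta)\sigma^2t$.
\end{itemize}
Call the result $\cS'$. Its unmarked leaves are leaves of the full tree. Let $\cS_0$ consist
of the steps common to $\cS$ and $\cS'$, and let $U_0$ be the union of the unmarked leaves of
$\cS$ that are reached in $\cS'$. Then $\cS'$ extends $\cS_0$ inside $U_0$, and
$\hat f_{\cS_0}=\hat f_\cS$ on $U_0$. Moreover, $U_0$ contains the unmarked leaves of $\cS'$
and those of type (S4).

\emph{Step 2: the noise.} Consider the skeletons in which every node with $t<t_0$ is a leaf
with $J_T=\emptyset$. The skeleton of $\cS'$ is one of them. For all of them
\begin{equation}\label{eq:dpen}
d=2+\sum_T\big(|J_T|+4\cdot\one\{T\text{ is split}\}\big)\le2+\pen/\lambda(t_0).
\end{equation}
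In a node with $t\ge t_0$, give $J_T$ the weight $z^{|J_T|}(1+z)^{-p}$, where
$z=e^{-\beta\lambda(t)}$. Give weight $1/2$ to not splitting and $1/(2pt)$ to each split. Let
$e^{-L}$ be the product of the weights. Then $\sum e^{-L}\le1$ and
\[
L\le\sum_{T:\,t\ge t_0}\big(\beta\lambda(t)|J_T|+pe^{-\beta\lambda(t)}+\log2\big)
+\sum_{T\text{ split}}\log(pt)\le\beta\pen+d+\omega .
\]
Apply Lemma~\ref{lem:noise} and \eqref{eq:kraft}, with length $L$ for a skeleton and length
$L+d$ for a skeleton together with a union $W$ of its leaves. Take $\delta_0$ so small that
$1+\frac12\log(1/\delta)\le\delta\log t_0$. By \eqref{eq:dpen}, there is a random variable
$\Xi\ge1$ with $\E\Xi\le3$ such that, for all these skeletons and all $W$,
\begin{align}
|\Pi\epsilon|^2&\le\frac{2\tau^2(\beta+\delta)}{1-\delta}\pen+C(\omega+\Xi),\label{eq:up}\\
|\epsilon|_W^2&\ge(1-\delta/2)\sigma^2\#W-C(\pen+\omega+\Xi).\label{eq:low}
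\end{align}

\emph{Step 3: the size of the stopped tree.} Put $D=\cost(\cS)+\omega+\Xi$, so that
$\E D\le C\Gamma$. Every step of $\cS'$ that is not in $\cS_0$ starts at a state where (S2)
and (S4) fail. We have $1-e^{-x}\ge(1-\delta)x$ for $0\le x\le2\delta$. By
Lemma~\ref{lem:bic}(c), the total gain of these steps therefore satisfies
\[
G\ge(1-\delta)^2\sigma^2\big(\pen(\cS')-\pen(\cS)\big).
\]
On the other hand, Lemma~\ref{lem:extend} and \eqref{eq:up} give
\[
G\le(1+\delta)|\Pi\epsilon|^2+(1+1/\delta)\cost(\cS)
\le\frac{2\tau^2(1+\delta)(\beta+\delta)}{1-\delta}\pen(\cS')+CD .
\]
By \eqref{eq:delta}, the coefficient of $\pen(\cS')$ is smaller in the second display than in
the first. This proves the first of the bounds
\begin{equation}\label{eq:size}
\pen(\cS')\le CD,\qquad|\hat f_{\cS'}-f|_{U_0}^2\le CD,
\end{equation}
and the second follows from Lemma~\ref{lem:extend} and \eqref{eq:up}.

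\emph{Step 4: the marked leaves.} The leaves of type (S1) contain at most $D$ cases. Those of
type (S3) contain at most $d\le CD$ cases. Those of type (S2) contain at most
$t_0N(\cS')\le t_0\min\{2^K,1+CD/\lambda(t_0)\}$ cases. Let $W$ be the union of the leaves of
type (S4). By the triangle inequality and \eqref{eq:size},
$|\epsilon|_W\le((1-\delta)\sigma^2\#W)^{1/2}+(CD)^{1/2}$. Hence
$|\epsilon|_W^2\le(1-3\delta/4)\sigma^2\#W+CD$, and comparison with \eqref{eq:low} gives
$\#W\le CD$.

\emph{Step 5: new cases.} In view of \eqref{eq:test}, it remains to show
$\E\tilde H\le C\Gamma$ for $\cS'$. Put $e_T=(\tilde t-4t)_+$. Then
$\log(2p\tilde t)\le\log(8pt^3)+e_T/t^3$, and $e_T$ is at most the sum of the corresponding
numbers over the leaves inside $T$. In $\tilde H$, charge one term $\log(2p\tilde t)$ of every
node other than the root to its parent. This gives
\[
\tilde H\le\log(4np)+\sum_T\big(|J_T|+2\cdot\one\{T\text{ is split}\}\big)
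\big(\log(8pt^3)+e_T/t^3\big).
\]
Only nodes with $t\ge t_0$ contribute. For them $\log(8pt^3)\le C\lambda(t)$, and
$|J_T|+2\le2t$ by (S3). Node sizes decrease strictly along a branch, and
$\sum_{t\ge t_0}2/t^2\le4/t_0$. Hence
\[
\tilde H\le\log(4np)+C\pen(\cS')+\frac4{t_0}\sum_{\rm leaves}e_T .
\]
For small $\delta_0$, \eqref{eq:ghost} bounds the expectation of the last term by
$\frac12\E\tilde H$. Since $\tilde H$ is bounded for given $n$ and $p$, we get
$\E\tilde H\le C\Gamma$.
\end{proof}

\subsection{A good pruning}

As in \citet{kt}, we expand $f$ in step functions. The accumulated linear fit is controlled by
the potential that \citet{dt} introduced for the pure greedy algorithm. To use it on a tree,
we perform the steps in best-first order.

\begin{lemma}\label{lem:good}
Assume Conditions 1 and 2, and let $k=\min\{K,\lfloor\frac15\log_2(n/\log(np))\rfloor\}$. If
$k$ exceeds a constant, there is a marked pruning with $\E\cost(\cS)\le Cnk^{-1/5}$.
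\end{lemma}

\begin{proof}
At most $(Cnp)^{k+1}$ candidate models occur in the boxes that can be reached by at most $k$
splits, and each has dimension at most 4. By Lemma~\ref{lem:noise}, with probability
$1-O(1/n)$ the projection of $\epsilon$ on each of them has squared norm at most $Ck\log(np)$,
and $|Y|^2\le Cn$. We work on this event. Every state then has $|r|_T^2\le Cn$.

Mark a state if $t<n4^{-k}$ or if $k$ steps lead to it from the root. Lemma~\ref{lem:bic}
applies to all states that are reached before a marked one. For such a state put $g=\ell-f$
and $\theta_T=|h|/\sqrt t$, and let $\theta_0=k^{-2/5}\le1/2$. Since $\log(np)\le n32^{-k}$,
\[
\sqrt{k\log(np)/t}+\sqrt{n\log(np)}/t\le2\sqrt k\,2^{-k/2}=o(\theta_0^2).
\]
As $g=\epsilon-r$, for large $k$ and all $\varphi$ as in Lemma~\ref{lem:bic}(b) we obtain
\begin{equation}\label{eq:corr}
|\langle g,\varphi\rangle_T|\le t(\theta_T+\theta_0^2),\qquad
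2|\langle\epsilon,h\rangle|\le t\,\theta_0^2\theta_T .
\end{equation}

Start from the root. As long as the largest value $\theta$ of $\theta_T$ over the unmarked
leaves is at least $\theta_0$, perform the step at a leaf that attains it. For a performed step
$h$, let $w_h$ be the fraction of all cases in its node and $\theta_h$ its value of $\theta_T$.
At any stage let $U$ be the union of the unmarked leaves, and put
\[
R=|g|_U^2/n,\qquad b=A+M+\sum_hw_h\theta_h .
\]

On the cases of an unmarked leaf $T$, $f$ is a linear combination of a constant and indicators
of half-lines, with coefficients of total absolute value at most $A+M$. (Start from the value at
one case and telescope each $f_j$.) The fit $\ell$ is the sum of the earlier steps on the
branch, and each of them is affine in one predictor on $T$. By \eqref{eq:corr},
\[
|g|_T^2=\langle g,\ell\rangle_T-\langle g,f\rangle_T
\le(\theta+\theta_0^2)\Big(t(A+M)+\sum_h\sqrt t\,|h|_T\Big).
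\]
For each $h$, the Cauchy--Schwarz inequality gives $\sum_T\sqrt t\,|h|_T\le nw_h\theta_h$.
Therefore
\begin{equation}\label{eq:Rb}
R\le(\theta+\theta_0^2)\,b .
\end{equation}

A step with $\theta\ge\theta_0$ lowers $|g|^2$ by
$|h|^2-2\langle\epsilon,h\rangle\ge(1-\theta_0)t\theta^2$, and marking can only lower $R$
further. Put $\chi=(1+\theta_0)/(1-\theta_0)\le3$. By \eqref{eq:Rb}, the step multiplies $R$ by
at most $1-w_h\theta/(\chi b)$. It multiplies $b$ by $1+w_h\theta/b$. So $R^\chi b$ never
increases, and it stays below a constant because $R\le M^2$ at the root.

When the process ends, \eqref{eq:Rb} gives $R\le2\theta_0b$. Thus $R^{1+\chi}\le C\theta_0$, and
$R\le C\theta_0^{(1-\theta_0)/2}\le Ck^{-1/5}$.

Each step lowered $R$ by at least $w_h\theta_0^2/2$, so $\sum_hw_h\le2M^2/\theta_0^2$. This sum
is the average number of steps on the branch of a case. The fraction of cases with $k$ steps is
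therefore at most $2M^2/(k\theta_0^2)=2M^2k^{-1/5}$. There are at most $2^k$ leaves and $2^k$
steps. So the leaves with $t<n4^{-k}$ contain at most $n2^{-k}$ cases, and
$\pen(\cS)\le C2^k\log(np)\le Cn16^{-k}$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:oracle}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In all four cases $k\to\infty$. Let $\cS$ be the pruning of Lemma~\ref{lem:good}, so that
$\E\cost(\cS)+\log(np)\le Cnk^{-1/5}=o(n)$.

(i) Let $\cS'$ be the full tree stopped at the marked leaves of $\cS$. By \eqref{eq:levels},
$H\le\tilde H\le Cp2^K\log(2pm)=o(n)$. Since $d\le CH$, Lemma~\ref{lem:noise} and
\eqref{eq:kraft} give $\E|\Pi\epsilon|^2\le C\,\E H=o(n)$. Now apply Lemma~\ref{lem:extend} and
\eqref{eq:test}.

(ii) We may assume $a\ge1$. Choose $\beta\in(0,\rho/2)$ and $\mu\in(0,1)$ with $\mu\beta>a-1$,
and put $t_0=m^\mu$. For large $n$ the hypotheses of Proposition~\ref{prop:master} hold with
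$C_0=a/\mu$. By \eqref{eq:levels} we can take
\[
\omega=2^{K+1}p\,t_0^{-\beta}+C2^K\log(2pm)=o(n).
\]
Also $t_02^K=nm^{\mu-1}=o(n)$, so the right side of \eqref{eq:master} is $o(n)$.

(iii) Choose $\beta\in(1/4,\rho/2)$ and put $\kappa=\max\{4,1/(4\beta-1)\}$. Let $t_0$ be a large
constant times $p^\kappa$. For $t\ge t_0$ we have $pt^{-\beta}\le1$ and $\log(pt)\le4\beta\log t$,
so we can take $\omega=0$. For every $K$ and every marked pruning, \eqref{eq:master} becomes
\begin{equation}\label{eq:final}
n\,\E\|\hat f-f\|^2\le Cp^\kappa\big(\E\cost(\cS)+\log(np)\big).
\end{equation}
Put $c_\rho=1/(6\kappa)$. For those $n$ with $K\ge\frac12\log_2n$, the number $k$ is of order
$\log n$, and \eqref{eq:final} bounds the risk by $C(\log n)^{1/6-1/5}$. For the remaining $n$ we
have $m\ge\sqrt n$, and case (i) applies.

(iv) Put $\beta=1/\gamma$, and let $t_0$ be a large constant times $\log(2p)$. The hypotheses of
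Proposition~\ref{prop:master} hold. Since $\beta\lambda(t)=\log(pt)$, we can take $\omega=0$. Since
$t_0\le C\lambda(t_0)$ and $t_0\le C\log(np)$, we get \eqref{eq:final} without the factor $p^\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
The derivation of \eqref{eq:final} did not use Condition 2. Apply it to the minimizer in
\eqref{eq:oracle}, with no marked leaves, and note that $\pen(\cS)\le2(p+4)N(\cS)\lambda(n)$.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:closure}]
Let $f_0$ be additive with bounded variation, and put $\zeta=\|f-f_0\|_n$. In the proof of
Lemma~\ref{lem:good}, expand $f_0$ in place of $f$ and replace $A+M$ by the corresponding constant.
This adds $\zeta\sqrt R$ to the right side of \eqref{eq:Rb}. End the process also when
$R\le4\zeta^2$. Until then $R\le4\max\{\theta,\theta_0\}b$, so $R^8b$ never increases. At the end
$R\le4\zeta^2+C\theta_0^{1/9}$, where $C$ may depend on $f_0$. The other bounds are unchanged, so
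$\limsup\E\cost(\cS)/n\le4\|f-f_0\|^2$. The constants that relate the risk to the cost do not depend
on $f_0$, and we let $f_0\to f$.
\end{proof}

\section{Proof of the convergence rates}

In this appendix $n$ is large, and constants may depend on $p$, $P$ and $f$. By \eqref{eq:final}, it
suffices to find a marked pruning with small expected cost.

\subsection{Preliminaries}

Put $\Lambda=\log n/n$. For a box $T=\prod_jI_j$, let $\E_T$ be the expectation under
$P(\cdot\mid T)$ and let $\zeta_T=(\Lambda/P(T))^{1/2}$. Call $T$ \emph{large} if
$\zeta_T\le\zeta_0$, where $\zeta_0$ is a small constant fixed in Lemma~\ref{lem:inv}.

For a VC class of sets, with probability $1-O(1/n)$ the empirical frequency of each of its sets $S$
differs from $P(S)$ by at most $C(\sqrt{P(S)\Lambda}+\Lambda)$ \citep[Theorem~5.1]{bbl}. Let $\phi$
range over the span of the pairwise products of $1,x_1,\dots,x_p,f$. This space has finite dimension,
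so the sets $T\cap\{\phi>y\}$ form a VC class. Integrating over $y$ gives, for all large boxes,
\begin{equation}\label{eq:vc}
\Big|\frac1{nP(T)}\sum_{X_i\in T}\phi(X_i)-\E_T\phi\Big|\le C\zeta_T\sup_T|\phi| .
\end{equation}
In particular $t\asymp nP(T)$ for large boxes. All other boxes contain $O(\log n)$ cases.

Boxes cut at most $(n+1)^{2p}$ subsets out of the sample. So by Lemma~\ref{lem:noise}, with
probability $1-O(1/n)$, every box has $|\epsilon|_T^2\le C(t+\log n)$, and the projection of
$\epsilon$ on the affine functions on $T$ has squared norm at most $C\log n$. We work on these events.

By Condition 3, an affine function $\varphi$ of one predictor satisfies
$\sup_T\varphi^2\le C\,\E_T\varphi^2$. On large boxes, \eqref{eq:vc} then gives
$|\varphi|_T^2\asymp t\sup_T\varphi^2$.

Let $u_j$ be $f_j$ minus its best affine approximation under $\E_T$, and let $V_j$ be the variation of
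$u_j$ on $I_j$. Then $\sup_T|u_j|\le V_j\le C\|f_j-\psi\|_{TV(I_j)}$ for every affine $\psi$. At a
state $(T,\ell)$ we write
\[
g=\ell-f=\alpha_0+\sum_{j=1}^p(\alpha_j-u_j),
\]
where $\alpha_0$ is constant and $\alpha_j$ is affine in $x_j$ with $\E_T\alpha_j=0$. By independence,
all these terms are orthogonal under $\E_T$. Also by independence, a step on one predictor leaves
$\alpha_j$ and $u_j$ unchanged for every other predictor $j$.

\subsection{Bounds on the gain}

Call a predictor \emph{used} at a state if an earlier step on the branch, other than \textsc{con}, was
made on it. The index 0 is used at every state except the root.

\begin{lemma}\label{lem:inv}
For a suitable $\zeta_0$, every state with a large box has $\sup_T|g|\le C$, and
$\sup_T|\alpha_j|\le C_1\zeta_T$ for all used $j\ge0$.
\end{lemma}

\begin{proof}
An unused $\alpha_j$ is the same as at the root. So if $\zeta_0\le1/C_1$, the second claim implies the
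first, with a constant that does not depend on $C_1$. It also implies $|r|_T^2\le Ct$.

We use induction along a branch. Let a step on predictor $j$ lead to a state with a large box $T'$,
and denote the quantities of that state by primes. Put $\psi=\alpha_0'+\alpha_j'$, or
$\psi=\alpha_0'$ after \textsc{con}, and let $S=\sup_{T'}|\psi|$. After \textsc{con} or \textsc{lin},
the new residuals $r'$ are orthogonal to $\psi$. After a split, their projection on the \textsc{plin}
model with the same split has squared norm at most $C\log n$, by Lemma~\ref{lem:bic}(a). In all cases
$|\langle g',\psi\rangle_{T'}|\le CS\sqrt{t'\log n}$. Since $\sup_{T'}|g'|\le C+S$, \eqref{eq:vc} gives
\[
cS^2\le\E_{T'}\psi^2=\E_{T'}[g'\psi]\le C\zeta_{T'}S(1+S).
\]
For small $\zeta_0$ this gives $S\le C\zeta_{T'}$, with $C$ independent of $C_1$, and we take
$C_1=2C$. The other $\alpha_i$ are unchanged, and $\zeta_{T'}\ge\zeta_T$.
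\end{proof}

\begin{lemma}\label{lem:gain}
Consider a state as in Lemma~\ref{lem:bic} with a large box. Put $\theta_T=|h|/\sqrt t$ and
$\vartheta=\theta_T+\zeta_T$.
\begin{itemize}
\item[(a)] We have $\sup_T|\alpha_j|\le C\vartheta$ for $j\ge0$, and $\E_Tu_j^2\le CV_j\vartheta$ for
$j\ge1$.
\item[(b)] Suppose the step is on a used predictor $j$, or is a \textsc{con} step away from the root.
Then $\theta_T^2\le C_2(\zeta_T^2+qV_j^2)$. Here $q$ is the relative length of the shorter part of $I_j$
for a split, and $q=0$ otherwise.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Lemma~\ref{lem:bic}(b), Lemma~\ref{lem:inv} and \eqref{eq:vc} give
$|\E_T[g\varphi]|\le C\vartheta$ for univariate affine $\varphi$ bounded by 1 on $T$. By orthogonality
this bounds the $\alpha_j$. The same estimate holds for $\varphi=\one\{x_j>y\}$, because the argument
for \eqref{eq:vc} also applies to $\phi$ times the indicator of a box inside $T$. It follows that
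$|\E_T[u_j\one\{x_j>y\}]|\le C\vartheta$ for all $y$. Integrating with respect to $du_j(y)$ gives the
second claim.

(b) We have $|h|^2\le\sum_{T'}|\Pi_{T'}r|^2$. The sum is over the one or two resulting boxes, and
$\Pi_{T'}$ projects on the affine functions of $x_j$ on $T'$, or on the constants for \textsc{con}. The
noise contributes $O(\log n)$, and so does a box $T'$ that is not large. For a large $T'$, \eqref{eq:vc}
and Lemma~\ref{lem:inv} give
\[
|\Pi_{T'}g|^2\le C\log n+Ct'\sup_\varphi(\E_{T'}[g\varphi])^2
\le C\log n+Ct'\sup_\varphi(\E_{T'}[u_j\varphi])^2 .
\]
Here $\varphi$ ranges over the functions of that space bounded by 1 on $T'$, and $u_j$ refers to the
parent $T$. Without a split the last term vanishes. For the shorter child it is at most $CqtV_j^2$. For
the longer child, $\varphi$ extends to an affine function bounded by 3 on $T$. Then
$\E_T[u_j\varphi]=0$ implies $|\E_{T'}[u_j\varphi]|\le CqV_j$. Since $t\zeta_T^2\asymp\log n$, the claim
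follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rates}}

\begin{proof}
Let $\theta\in(0,1)$. Follow the tree from the root, and stop at a state and mark it if its box is not
large. For part (a), also stop and mark if $\|f_j\|_{TV(I_j)}>|I_j|/\theta$ for some $j$. At any other
state, stop without marking if $\theta_T^2\le\theta^2+2C_2\zeta_T^2$.

By Lemma~\ref{lem:gain}(b), a retained step is a \textsc{con} step at the root, or the first step on its
predictor along the branch, or a split with
\begin{equation}\label{eq:q}
qV_j^2\ge\theta_T^2/(2C_2)\ge c\theta^2 .
\end{equation}
In particular a branch has at most $p$ \textsc{lin} steps. As $K=\infty$ and large boxes have
$t\ge n_{\rm fit}$, Lemma~\ref{lem:gain} indeed applies at every unmarked state.

A split of the third kind has $V_j>0$, so it is on one of the $s$ nonlinear components. Suppose that all
such splits leave both parts of $I_j$ with length at least $w\in(0,1]$. The quantity
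\[
2^{\#\{\text{unused predictors}\}}\prod_{j:\,f_j\text{ not affine}}\max\{1,|I_j|/w\}
\]
is at least 1 at every state, and at least the sum of its values at the states that follow directly. Hence
$N:=N(\cS)\le2^pw^{-s}$. Both $\pen(\cS)$ and the number of cases in leaves that are not large are at most
$CN\log n$.

\emph{Part (a).} At an unmarked state we have $V_j\le C$ and $V_j\le C|I_j|/\theta$. So \eqref{eq:q} gives
$q|I_j|\ge c\theta^3$, and $N\le C\theta^{-3s}$. By the Vitali covering lemma, the union of all intervals
$I$ with $\|f_j\|_{TV(I)}>|I|/\theta$ has length at most $5A\theta$. This union is not random, so the second
marking rule affects at most $Cn\theta$ cases in expectation.

In an unmarked leaf, Lemma~\ref{lem:gain}(a) and \eqref{eq:vc} give
$|g|_T^2\le Ct(\theta+\zeta_T)\le C(t\theta+\sqrt{t\log n})$. Summing by the Cauchy--Schwarz inequality,
\[
\E\cost(\cS)/n\le C\big(\theta+\sqrt{\theta^{-3s}\Lambda}+\theta^{-3s}\Lambda\big).
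\]
The choice $\theta=\Lambda^{1/(3s+2)}$ proves (a).

\emph{Part (b).} Subtracting a tangent line from $f_j$ shows that
$V_j\le C|I_j|^2\sup_{I_j}|f_j''|$. Condition~4 then gives $V_j^2\le C\,\E_Tu_j^2$, and
Lemma~\ref{lem:gain}(a) gives $V_j\le C(\theta_T+\zeta_T)$.

At a retained step $\zeta_T\le C\theta_T$. So \eqref{eq:q} gives $q\ge c$, and also
$\theta\le CV_j\le C|I_j|^2$. We can thus take $w=c\sqrt\theta$, and $N\le C\theta^{-s/2}$. In an unmarked
leaf $\sup_T|g|\le C(\theta+\zeta_T)$, so $|g|_T^2\le C(t\theta^2+\log n)$. Therefore
\[
\E\cost(\cS)/n\le C\big(\theta^2+\theta^{-s/2}\Lambda\big),
\]
and the choice $\theta=\Lambda^{2/(4+s)}$ proves (b).
\end{proof}

\subsection{Examples for Condition 4}\label{app:cond4}

Rescale $I$ to $[0,1]$, and let $F$ be the rescaled component. Condition 4 asks that $\sup|F''|$ be at most
a constant times the $L^2$ distance from $F$ to the affine functions. If $f_j''$ has no zero, this follows by
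integrating $F-\psi$ against the second derivative of $y^2(1-y)^2$.

Now let $f_j$ be analytic and not affine. The distance is then positive on every interval of positive length.
By compactness it suffices to consider intervals that shrink to a point $x_0$. Let $i\ge2$ be minimal with
$f_j^{(i)}(x_0)\ne0$. Then $F$ is a polynomial of degree $i$ with leading coefficient of order $|I|^i$, plus
a remainder that is $O(|I|^{i+1})$ in $C^2$. The two quantities to be compared are norms on the polynomials of
degree at most $i$ modulo affine functions. They are therefore equivalent, and the remainder is negligible.

\section{Proof of Proposition \ref{prop:counter}}

\begin{proof}
Fix a small $q>0$ and put $\eta=q^{3/2}$. Let $e_1,\dots,e_5$ be the unit vectors. Let $Z\in\{0,1\}^5$ equal
each of $a_j=e_4+e_j$, $j=1,2,3$, with probability $q$, and each of $e_4$ and $z=e_1+e_2+e_3+e_4$ with
probability $\eta$. The remaining mass is divided equally between $0$ and $e_4+e_5$.

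Put $Y=Z_4-Z_5$ and $X_j=(Z_j+e^{-n}\xi_j)/2$, with independent $\xi_j$ uniform on $\{0,1,2\}$. Each predictor
has six values, so \textsc{lin} is available even with the safeguard. We have
$f(x)=\one\{x_4>1/4\}-\one\{x_5>1/4\}$. The response range has half-width $B=1/2$, so the fit is truncated to
$[-1,2]$ after each step. All statements below hold with probability tending to one.

First suppose that only \textsc{lin} steps have been made, and that at every state so far each candidate
\textsc{lin} fit left an RSS of at least $cn$. By Lemma~\ref{lem:bic}(c) there have been $O(n)$ steps, each
with bounded slope. So the residuals are within $O(ne^{-n})$ of a bounded function of $Z$. For such a function,
the sum of squares explained by $\xi_j$ in addition to $Z_j$ is $O_P(1)$, uniformly over the function, because
$Z$ has finite support. A split on $X_j$ pays at least $3\log n$ more penalty than \textsc{lin} on $X_j$, so no
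split is selected. We verify the lower bound on the RSS as we go, and ignore the exponentially small terms.

In each of the first three steps, a predictor among $X_1,X_2,X_3$ that has not yet been used gains
$(1+o(1))qn$ over \textsc{con}, where $o(1)$ refers to $q\to0$. Every other predictor gains $O(q^2n)$. An exact
affine fit needs both $X_4$ and $X_5$, so all candidates leave an RSS of at least $cn$. These steps are thus
\textsc{lin} steps on $X_1,X_2,X_3$ in some order.

After them the fit $F$ is $1+O(\sqrt q)$ at each $a_j$, and $O(q)$ at $0$, $e_4$ and $e_4+e_5$. At $z$ it is
$3+O(\sqrt q)$, which is truncated to 2. The RSS is now $(2+o(1))\eta n$, and neither a step nor a truncation
can increase it. The functional
\[
\mathcal I(F)=F(a_1)+F(a_2)+F(a_3)-F(z)-2F(e_4)
\]
vanishes on affine functions of $Z$, and it now equals $1+o(1)$.

A later value below $-1$ at $z$ or $e_4$ would need an RSS of at least $(4-o(1))\eta n$. A value outside
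$[-1,2]$ at any other point would need at least $(1-o(1))qn$. So later truncations can only lower $F(z)$ or
$F(e_4)$, and $\mathcal I(F)\ge1/2$ holds from now on. Since $\mathcal I(f)=0$, this keeps the RSS of all
\textsc{lin} candidates above $cn$, and the tree never splits. It also shows that the final fit has an error of
at least $1/12$ at one of five points, each of which has probability at least $\eta$.
\end{proof}

\end{document}
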